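\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm i}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Lloc}{\lambda_{\mathrm{loc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\title{Single-Qubit Speed and the Learning of\\ Local Lindbladians with Collective Noise}
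\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for learning an $n$-qubit $k$-local Lindbladian from $O(\log n)$ experiments require the strengths of all terms touching a qubit to have a bounded sum. Collective noise, such as global dephasing, violates this requirement. We show that for constant $k$ the sum can be replaced by the \emph{single-qubit speed}, the largest rate at which the expectation of a single-qubit Pauli operator can change. Suppose that the speed is at most $V$, and that each qubit is touched by at most $d$ of the Pauli operators occurring in the jump operators. Given $k$, $V$ and $d$, all coefficients can be learned to error $\eps$ with $\widetilde O(d^2V^2\eps^{-2}\log n)$ non-adaptive product-state experiments and total evolution time $\widetilde O(d^2V\eps^{-2}\log n)$. No decay of noise correlations is assumed. The proof rests on a dimension-free Markov inequality for $k$-local Lindbladians, which we derive from complete positivity and Grothendieck's inequality.

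For bounded-degree systems with bounded coefficients whose couplings carry arbitrarily correlated classical white noise, we also prove a linear light cone. It implies that the same experiments yield a Lindbladian predicting local observables at bounded times from every initial state. Finally, we show that $n^{\Omega(1)}$ experiments are necessary if $k$-locality is dropped, or if the speed bound is replaced by a bound on the individual coefficients.
\end{abstract}

\tableofcontents

\section{Introduction}

Calibrating a quantum device, and trusting what it simulates, both require a model of its dynamics. When the noise is Markovian, the model is a Lindbladian~\cite{Lin76}. In the Pauli basis it reads
\begin{equation}\label{eq:lindblad}
\cL(\rho)=-\iu\sum_{a\ne0}h_a[P_a,\rho]+\sum_{b,c\ne0}\gamma_{bc}\Big(P_b\rho P_c-\tfrac12\{P_cP_b,\rho\}\Big),\qquad h_a\in\mathbb R,\quad\gamma\succeq0 .
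\end{equation}
It is \emph{$k$-local} if each summand acts on at most $k$ qubits.

Arad, Chen, Guo, Rebentrost and Yu~\cite{ACG} showed that the coefficients of a $k$-local Lindbladian can be learned from $\widetilde O(\Lloc^2\eps^{-2}\log n)$ experiments, provided that each qubit belongs to a bounded number of dissipative pairs $(b,c)$. Their scale parameter is the local dynamical strength
\[
\Lloc=\max_{s\in[n]}\sum_{S\ni s}\|\cL_S^\dagger\|_{\infty\to\infty},
\]
where $\cL_S$ is the part of \eqref{eq:lindblad} with support $S$. The other algorithms with logarithmic cost use a similar sum~\cite{LTW,MBFR,SZYW}.

One of the most common kinds of noise makes this sum diverge. If all qubits see the same fluctuating field or laser phase, the jump operator is $\sum_s Z_s$. Its dissipator is $2$-local, but $\gamma_{Z_s,Z_{s'}}=1$ for every pair of qubits. Both $\Lloc$ and the number of pairs per qubit are then of order $n$. Once this term is added to an unknown spin chain, the bounds of~\cite{ACG,LTW,CY} all evaluate to order $n^4/\eps^2$. The example matters in practice: Kraft et al.~\cite{Kraft} found collective dephasing to be the dominant dissipation in a trapped-ion simulator.

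Yet each qubit in the example dephases at a constant rate. The many terms counted by $\Lloc$ cancel on single-qubit observables. This suggests the following question.

\begin{question}\label{q:speed}
If no single qubit can change quickly, is a local Lindbladian learnable from logarithmically many experiments, regardless of the summed strength of its terms?
\end{question}

Collective noise causes a second difficulty. An entrywise error $\eps$ in $\gamma$ can add up to $n\eps$ at one qubit, and the usual Lieb--Robinson bounds again require summable strengths.

\begin{question}\label{q:predict}
When noise correlations do not decay, does a model learned from logarithmically many experiments predict the local dynamics?
\end{question}

We answer Question~\ref{q:speed} positively when each qubit is touched by a bounded number of noise operators, however they are correlated. Some restriction of this kind is necessary~\cite{LTW,CY}. We answer Question~\ref{q:predict} positively for bounded-degree systems with arbitrarily correlated classical noise.

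\subsection{Results}

\paragraph{Access model and resource measures.}
We use the model of~\cite{ACG}. An experiment is one application of $e^{t\cL}$ for a chosen $t$. We count the experiments, the sum of their durations, and the shortest duration used. Throughout, $k$ is constant.

\paragraph{Speed and noise degree.}
The \emph{single-qubit speed} of $\cL$ is
\begin{equation}\label{eq:speed}
v(\cL)=\max_{s\in[n]}\ \max_{P\in\{X_s,Y_s,Z_s\}}\|\cL^\dagger(P)\|.
\end{equation}
This is the largest value of $|\frac{d}{dt}\langle P\rangle|$ over all states and all single-qubit Pauli operators. It does not refer to a decomposition of $\cL$ into terms, and $v(\cL)\le\Lloc$.

The \emph{noise set} is $\cN=\{b:\gamma_{bb}>0\}$. It labels the Pauli operators that occur in the jump operators. The \emph{noise degree} is the largest number of elements of $\cN$ touching one qubit. It counts operators instead of pairs, so it never exceeds the dissipative site degree of~\cite{ACG}. Global dephasing has speed $2$ and noise degree $1$ for every $n$.

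\begin{problem}\label{prob}
The learner is given $k$, $V>0$, $d\ge1$, $\eps\in(0,V]$ and $\delta\in(0,\frac12]$, and has access to an unknown $k$-local Lindbladian with speed at most $V$ and noise degree at most $d$. With probability at least $1-\delta$, it must estimate every $h_a$ and every $\gamma_{bc}$ to error $\eps$.
\end{problem}

\begin{theorem}[Learning; informal version of Theorem~\ref{thm:learn}]\label{thm:main}
Problem~\ref{prob} is solved by an algorithm with the following guarantees.
\begin{enumerate}
\item \emph{(Experiment count)} $\widetilde O\big(\frac{d^2V^2}{\eps^2}\log\frac n\delta\big)$.
\item \emph{(Total evolution time)} $\widetilde O\big(\frac{d^2V}{\eps^2}\log\frac n\delta\big)$.
\item \emph{(Time resolution)} Each duration is $\widetilde\Theta(1/V)$, independently of $n$.
\item \emph{(Experimental primitives)} Random product inputs and single-qubit Pauli measurements, with no adaptivity, ancillas or intermediate control.
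\item \emph{(Classical overhead)} $O(n^k)$ arithmetic operations per experiment.
\end{enumerate}
The Pauli transfer matrix entries of $\cL$ on up to $k$ qubits can be learned without a bound on the noise degree, and without the factor $d^2$. So can the Hamiltonian when $\gamma$ is real.
\end{theorem}

Both costs are optimal in $V$ and $\eps$ up to logarithmic factors by~\cite{ACG}. The evolution time is also optimal in $d$, up to logarithmic factors, by~\cite{LTW}. For a spin chain with global dephasing, the experiment count falls from $n^4$ to $\log n$. The theorem also uses cancellations inside the Hamiltonian. For all-to-all $k$-body Ising couplings with random signs, $\Lloc=\Theta(n^{k-1})$, whereas Hoeffding's inequality gives $v=O(n^{k/2})$ with high probability.

\paragraph{Light cones and prediction.}
Say that $\cL$ has \emph{$d$-sparse drift} if its coefficients have modulus at most $1$ and each qubit is touched by at most $d$ Hamiltonian terms, at most $d$ elements of $\cN$, and at most $d$ pairs with $\operatorname{Im}\gamma_{bc}\ne0$. The real part of $\gamma$ may be dense. This class contains bounded-degree Lindbladians whose couplings fluctuate as white noise with bounded variances and arbitrary correlations. The fluctuating terms need not commute.

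\begin{theorem}[Prediction; informal version of Theorems~\ref{thm:lr} and~\ref{thm:predict}]
Fix $k$ and $d$. Every $k$-local Lindbladian with $d$-sparse drift has a linear light cone with exponential tails, and velocity independent of $n$. From $\widetilde O(\eps^{-2}\log\frac n\delta)$ experiments one can compute in polynomial time a valid Lindbladian $\hat\cL$ such that, with probability at least $1-\delta$,
\[
\big|\tr\big(A\,e^{t\cL}\rho\big)-\tr\big(A\,e^{t\hat\cL}\rho\big)\big|\le\eps\,|\supp A|^2\,e^{O(t)}\|A\|
\]
for all states $\rho$, observables $A$ and times $t$.
\end{theorem}

\paragraph{Lower bounds.}
Chen and Yu~\cite{CY} showed that $\Omega(n^2)$ experiments can be necessary without a degree bound, even when $\Lloc$ is constant. We show that the other two hypotheses of Theorem~\ref{thm:main} cannot be omitted either.

\begin{theorem}[Lower bounds; informal version of Theorems~\ref{thm:bath} and~\ref{thm:nonlocal}]\label{thm:lower}
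Even with adaptivity and ancillas, estimating one single-qubit Hamiltonian coefficient to error $1/3$ requires
\begin{enumerate}
\item $\Omega(n^{1/3})$ experiments for $2$-local Lindbladians with a $1$-local Hamiltonian, noise degree at most $3$, and coefficients of modulus at most $1$;
\item $\Omega(n^{1/4})$ experiments for Lindbladians of unrestricted locality with speed at most $4$ and noise degree at most $2$.
\end{enumerate}
\end{theorem}

If $\gamma$ is required to be real in the first class, the speed is bounded and $O(\log n)$ experiments suffice. The hard instances become real after a change of phases alone. Thus the phases of the noise correlations can decide between logarithmic and polynomial cost, and the speed is sensitive to them.

\subsection{Related work}

\paragraph{Lindbladian learning.}
Fran\c ca et al.~\cite{FMD} combined process shadows with polynomial interpolation for geometrically local dynamics. Arad et al.~\cite{ACG} bounded the required derivatives by $\Lloc$ and recovered general local dissipators by local Fourier inversion. We use their experiments and their inversion. Lewis, Tang and Wright~\cite{LTW} and M\"obus et al.~\cite{MBFR} obtained a quadratic dependence on an approximate degree by thresholding before inverting. We borrow that step, and observe that positivity allows it to count operators instead of pairs. These works and~\cite{SZYW} assume summable local strengths. The approximate degree also permits small tails of noise operators, which our noise degree does not.

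Algorithms without a locality assumption pay for the total number of terms~\cite{IRG,RIG} or for the global strength. The algorithm of~\cite{CY} uses $\widetilde O(\|\cL^\dagger\|_{\infty\to\infty}^2/\eps^2)$ experiments, and this norm is $\Theta(n^2)$ under global dephasing.

\paragraph{Correlated noise and light cones.}
Seif, Hafezi and Liu~\cite{SHL} recover sparse dephasing correlations by compressed sensing. Xu, Liu and Chen~\cite{XLC} study learnability under preparation and measurement errors, in models that include collective jumps. Standard Lieb--Robinson bounds for open systems assume finite range or decaying strengths~\cite{Pou,SEK,GLTG}. The closest result to our light cone is that of Kraft et al.~\cite{Kraft}, who show that the jump operator $\sum_sZ_s$ preserves light cones in their model. Our bound allows any number of extensive Hermitian jump operators built from non-commuting interactions. Passing from a light cone to stability is standard~\cite{CLMP}.

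\paragraph{Polynomial and tensor inequalities.}
For a Hamiltonian, the speed is equivalent to the quantum Lipschitz constant of~\cite{DMTL}. The classical prototype of our Markov inequality bounds the $\ell_1$ sensitivity of a bounded polynomial by the square of its degree~\cite{FHKL}. Comparing operator norms with product-state expectations goes back to Lieb~\cite{Lieb}; see also~\cite{BGKT}. Lemma~\ref{lem:network} is a form of the multilinear Grothendieck inequalities of Blei~\cite{Blei} and Tonge~\cite{Tonge}, and we include a short proof.

\subsection{Technical overview}

\paragraph{From one qubit to all derivatives.}
Interpolation needs bounds on $(\cL^\dagger)^r(P)$ for $r$ up to about $\log(1/\eps)$. Earlier proofs expand this operator into chains of overlapping terms. Such a count can be repaired when a cancellation is explicit, as it is for global dephasing. The speed, however, only says that certain sums are small. It concerns one derivative of one-qubit observables, while $\cL^\dagger(P)$ may already involve every qubit.

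We track Pauli degree in place of support. The expectation of a degree-$w$ operator in a product state is a polynomial in the Bloch vectors. By locality, $\cL^\dagger$ sees only its first $k$ derivatives, and the classical Markov inequality bounds these as multilinear forms. Complete positivity gives a second-order product rule for $\cL^\dagger$ in which every factor is controlled by the speed.

\paragraph{A Grothendieck inequality for low-degree operators.}
We must then evaluate a bounded multilinear form on non-commuting operators. For arbitrary contractions there is no dimension-free bound, already for trilinear forms~\cite{PWP}. Our operators have low degree. After a random coloring of the qubits, their product-state expectation becomes a tensor network of constant size with bounded Euclidean norms at its vertices. Grothendieck's inequality removes the edges one at a time.

\paragraph{An energy estimate for light cones.}
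Commuting $\cL^\dagger$ past a local map produces terms that reach across the system. Positivity bounds these terms by the rate at which the observable dissipates. That rate can be integrated in time, at the price of a similar term for a slightly larger region. The resulting hierarchy has the form $x_m^2\le C^{m+1}x_{m+1}$. Because each step takes a square root, $x_1$ is bounded independently of $n$.

\paragraph{Lower bounds.}
In the first construction, a common bath couples a probe to the magnetization of the other qubits and dephases it in time $n^{-1/3}$. In the second, the Hamiltonian acts only in a narrow window of Hamming weights, which relaxation crosses quickly.

\subsection{Discussion}
Several questions remain.
\begin{enumerate}
\item \textbf{The Markov exponent.} We prove a factor $w^{2k}$ in degree $w$. Can the exponent be independent of $k$? This would improve the logarithmic factors in Theorem~\ref{thm:main}.
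\item \textbf{Common quantum baths.} For the first class in Theorem~\ref{thm:lower} the speed is $O(n)$. Its experiment count therefore lies between $n^{1/3}$ and $n^2\operatorname{polylog}n$, and the true exponent is open here.
\item \textbf{Prediction from speed alone.} Our prediction theorem needs sparse drift. We do not know whether a comparable statement holds under the hypotheses of Problem~\ref{prob}.
\end{enumerate}

\section{Background}

\subsection{Notation}
Pauli operators $P_a$ have labels $a\in\mathbb F_2^{2n}$, with $P_0=I$ and $P_aP_b\propto P_{a\oplus b}$. We write $\supp(a,b)$ for the union of two supports and $\wt(a,b)$ for its size. The \emph{degree} of an operator is the largest weight in its Pauli expansion. The single-qubit Pauli operators are $\sigma_i$, where $i\in\cI=[n]\times[3]$. An unmarked norm is the operator norm, or the norm it induces on maps. We abbreviate $\cG=\cL^\dagger$ and $\ad_b=[P_b,\cdot\,]$.

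Implicit constants may depend on $k$. In our upper bounds, $\widetilde O$ and $\widetilde\Theta$ hide only powers of $\log(2dV/\eps)$, with exponents depending on $k$.

\subsection{The product rule for Lindbladians}
Factor $\gamma_{bc}=\sum_\mu u_{b\mu}\bar u_{c\mu}$, and define the jump operators $K_\mu=\sum_bu_{b\mu}P_b$. Positivity implies that $\gamma$ is supported on $\cN\times\cN$, and that only labels in $\cN$ occur in $K_\mu$. With $H=\sum_ah_aP_a$,
\[
\cG(A)=\iu[H,A]+\sum_\mu\Big(K_\mu^\dagger AK_\mu-\tfrac12\{K_\mu^\dagger K_\mu,A\}\Big).
\]
Expanding both sides shows that $\cG(AB)=\cG(A)B+A\cG(B)+\sum_\mu[K_\mu^\dagger,A][B,K_\mu]$. By induction,
\begin{equation}\label{eq:leibniz}
\cG(A_1\cdots A_j)=\sum_pA_1\cdots\cG(A_p)\cdots A_j+\sum_{p<q}\sum_\mu A_1\cdots[K_\mu^\dagger,A_p]\cdots[A_q,K_\mu]\cdots A_j .
\end{equation}
Lindblad's dissipation function~\cite{Lin76} is
\begin{equation}\label{eq:gamma}
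\Gamma(A)=\cG(A^\dagger A)-\cG(A^\dagger)A-A^\dagger\cG(A)=\sum_\mu[A,K_\mu]^\dagger[A,K_\mu].
\end{equation}
Since $\sigma_i^2=I$ and $\cG(I)=0$, we have
\begin{equation}\label{eq:gammabound}
\|\Gamma(\sigma_i)\|\le2v(\cL).
\end{equation}
If $\cL$ is $k$-local, then $\cG(\sigma_i)$ and $[\sigma_i,K_\mu]$ have degree at most $k$, and $\cG$ raises the degree of any operator by at most $k$.

\subsection{Product states and polynomials}
For $x\in(\mathbb R^3)^n=\mathbb R^{\cI}$, let $|x|=\max_s\|x_s\|_2$ and $\rho_x=\bigotimes_s\frac12(I+x_s\cdot\vec\sigma)$. The product states are the $\rho_x$ with $|x|\le1$. Define
\[
f_A(x)=\tr(A\rho_x),\qquad\|A\|_\pr=\max_{|x|\le1}|f_A(x)|.
\]
The polynomial $f_A$ has the same degree as $A$ and is affine in each $x_s$. For a tensor $T$ indexed by $\mathbf i=(i_1,\dots,i_j)\in\cI^j$, let
\[
\|T\|_\vee=\max\Big\{\Big|\sum_{\mathbf i}T_{\mathbf i}\,z^1_{i_1}\cdots z^j_{i_j}\Big|:z^p_i\in\mathbb C,\ |z_i^p|\le1\Big\}.
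\]

\begin{lemma}[Standard polynomial bounds]\label{lem:poly}
Let $f$ be a polynomial of degree at most $w$ with values in a Hilbert space, and suppose $\|f(x)\|\le1$ for $|x|\le1$. Let $A$ be an operator of degree at most $w$.
\begin{enumerate}
\item[(a)] $\|f(y)\|\le6^w$ whenever $|y|\le3$.
\item[(b)] $\|A\|_\pr\le\|A\|\le6^w\|A\|_\pr$.
\item[(c)] For $|x|\le1$, the tensor of $j$-th partial derivatives satisfies $\|\nabla^jf_A(x)\|_\vee\le(7w^2)^j\|A\|_\pr$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a unit vector $\xi$, the polynomial $\operatorname{Re}\langle\xi,f(ty/3)\rangle$ is bounded by $1$ on $[-1,1]$. At $t=3$ it is bounded by the value of the degree-$w$ Chebyshev polynomial, which is at most $6^w$.

(b) Let $x$ range over $\{\pm e_1,\pm e_2,\pm e_3\}^n$. The operators $3^{-n}\rho_x$ form a POVM, and checking Pauli operators gives $A=\sum_xf_A(3x)\,3^{-n}\rho_x$. Hence $\|A\|\le\max_x|f_A(3x)|$, and (a) applies.

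(c) Markov's inequality gives $|p'(0)|\le2w^2\max_{[0,1]}|p|$ for a polynomial $p$ of degree at most $w$. For $|y|\le1$, apply it along the segments from $x$ to $y$ and from $x$ to $-y$. Taking half the difference gives $|\nabla f_A(x)\cdot y|\le2w^2\|A\|_\pr$. Iterate this $j$ times. A complex vector with entries in the unit disk has real and imaginary parts with $|\cdot|\le\sqrt3$, and $4\sqrt3<7$.
\end{proof}

We use the complex Grothendieck inequality, whose constant is less than $2$~\cite{Pis}. The separation theorem turns it into the following statement.

\begin{fact}[Grothendieck]\label{fact:groth}
For finite families of vectors $\xi_\alpha,\zeta_\beta\in\mathbb C^\Omega$, there are complex random variables $\phi_\alpha,\psi_\beta$ on a finite probability space such that $|\phi_\alpha|\le\|\xi_\alpha\|_2$, $|\psi_\beta|\le\|\zeta_\beta\|_2$, and
\[
\sum_{\omega\in\Omega}\xi_\alpha(\omega)\zeta_\beta(\omega)=2\,\mathbb E[\phi_\alpha\psi_\beta]\qquad\text{for all }\alpha,\beta.
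\]
\end{fact}

\subsection{Pauli transfer matrices}
Let $R_{ab}(t)=2^{-n}\tr(P_a\,e^{t\cL}(P_b))$ and $L_{ab}=R_{ab}'(0)$. Also write $\cL(\rho)=\sum_{b,c}\chi_{bc}P_b\rho P_c$. For $(b,c)\ne(0,0)$, define the local sum
\begin{equation}\label{eq:localsum}
\tilde\chi_{bc}=\sum_{g:\ \supp(g)\cap\supp(b,c)=\varnothing}\chi_{b\oplus g,\,c\oplus g}.
\end{equation}
For $k$-local $\cL$, both $\chi_{bc}$ and $\tilde\chi_{bc}$ vanish when $\wt(b,c)>k$. We take three facts from~\cite[Section~3]{ACG}. None of them involves $\Lloc$.

\begin{fact}\label{fact:source}
\leavevmode
\begin{enumerate}
\item[(a)] Prepare a uniformly random product of Pauli eigenstates, apply $e^{t\cL}$, and measure the qubits in independent uniformly random Pauli bases. For every $(a,b)$ with $\wt(a,b)\le k$, the record gives an unbiased estimate of $R_{ab}(t)$. The estimate has modulus at most $9^k$ and takes $O(k)$ operations to compute.
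\item[(b)] For the nodes $t_j=\frac\tau2(1-\cos\frac{j\pi}q)$, $0\le j\le q$, there are explicit weights $\ell_j$ with $\sum_{j\ge1}|\ell_j|\le2q^2/\tau$ such that every smooth real function $f$ satisfies
\[
\Big|f'(0)-\sum_{j=0}^q\ell_jf(t_j)\Big|\le\frac{\tau^q}{(q+1)!}\max_{[0,\tau]}|f^{(q+1)}|.
\]
\item[(c)] We have $h_a=\frac\iu2(\chi_{a0}-\chi_{0a})$, and $\gamma_{bc}=\chi_{bc}$ for $b,c\ne0$. Each $\tilde\chi_{bc}$ is an average of $4^{\wt(b,c)}$ entries of $L$, multiplied by known phases. Both indices of these entries are supported in $\supp(b,c)$.
\end{enumerate}
\end{fact}

\section{A Markov inequality for local Lindbladians}

This section bounds all time derivatives of local observables by the speed. We first treat tensor networks, then products of low-degree operators, and then the generator.

\subsection{Tensor networks}

\begin{lemma}\label{lem:network}
Let $E$ be a finite list of subsets of $[j]$, each of size at least two. Give each $e\in E$ a variable $\omega_e$ ranging over a finite set. For $p\in[j]$ and $i\in\cI$, let $u_i^p$ be a complex function of $(\omega_e)_{e\ni p}$ with $\ell_2$ norm at most $1$. Then every tensor $T$ satisfies
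\[
\Big|\sum_{\mathbf i}T_{\mathbf i}\sum_{(\omega_e)_{e\in E}}\ \prod_{p=1}^ju^p_{i_p}\big((\omega_e)_{e\ni p}\big)\Big|\le2^{j|E|}\|T\|_\vee.
\]
\end{lemma}
\begin{proof}
Replace each $e$ by a path through its vertices, with a copy of $\omega_e$ on every edge of the path. At an interior vertex, multiply the function by the indicator that the two adjacent copies agree. This changes neither the sum nor any $\ell_2$ norm. We now have a multigraph with $m\le j|E|$ edges, and we prove the bound $2^m\|T\|_\vee$ by induction on $m$.

For $m=0$ the $u_i^p$ are scalars in the unit disk, and the bound is the definition of $\|T\|_\vee$. Otherwise choose an edge $e=\{p,q\}$. Fixing $i$ and the other variables at $p$ makes $u_i^p$ a vector $\xi_\alpha$ indexed by $\omega_e$. Define vectors $\zeta_\beta$ at $q$ in the same way. Fact~\ref{fact:groth} replaces the sum over $\omega_e$ by $2\,\mathbb E[\phi_\alpha\psi_\beta]$.

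For each outcome, $\phi$ and $\psi$ are new families of functions at $p$ and $q$ that do not involve $\omega_e$. The pointwise bounds in Fact~\ref{fact:groth} show that their $\ell_2$ norms are at most $1$. Apply the induction hypothesis to each outcome and average.
\end{proof}

\subsection{Products of low-degree operators}

\begin{lemma}[Grothendieck inequality for low-degree operators]\label{lem:lowdeg}
Let $1\le j\le k$. For $p\in[j]$ and $i\in\cI$, let $X^p_i$ be an operator of degree at most $k$ and norm at most $1$. For every product state $\rho$ and every tensor $T$,
\[
\Big|\sum_{\mathbf i}T_{\mathbf i}\tr\big(\rho\,X^1_{i_1}\cdots X^j_{i_j}\big)\Big|\le O_k(1)\,\|T\|_\vee.
\]
The same holds if two positions $p<q$ carry a common summed index $\mu$, with their norm conditions replaced by
\[
\Big\|\sum_\mu X^p_{i\mu}(X^p_{i\mu})^\dagger\Big\|\le1,\qquad\Big\|\sum_\mu(X^q_{i\mu})^\dagger X^q_{i\mu}\Big\|\le1 .
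\]
\end{lemma}
\begin{proof}
\emph{Centered coefficients.} Write $\rho=\rho_x$ and $\bar\sigma_i=\sigma_i-x_iI$. Let $\bar P_a$ be obtained from $P_a$ by replacing each nonidentity factor $\sigma_i$ with $\bar\sigma_i$. An operator $X$ of degree at most $k$ has an expansion $X=\sum_{\wt(a)\le k}\hat X(a)\bar P_a$.

The functions $y\mapsto f_{\bar P_a}(x+y)$ are distinct multilinear monomials. They are orthonormal for uniform $y\in\{\pm1\}^\cI$, and $|x+y|\le3$ for such $y$. If $\|X\|\le1$, Lemma~\ref{lem:poly}(a) gives
\begin{equation}\label{eq:l2}
\sum_a|\hat X(a)|^2=\mathbb E_y|f_X(x+y)|^2\le6^{2k}.
\end{equation}
For a family $(X_\mu)$, either of the two displayed norm conditions gives $\sum_\mu|f_{X_\mu}(x')|^2\le1$ for $|x'|\le1$, by Cauchy--Schwarz. The Hilbert-valued case of Lemma~\ref{lem:poly}(a) then gives \eqref{eq:l2} with an additional sum over $\mu$.

\emph{Overlap patterns.} Expand all $j$ factors, and consider one term $\tr(\rho\bar P_{a_1}\cdots\bar P_{a_j})$. It factors over the qubits. It vanishes if some qubit lies in exactly one support, because $\tr(\rho\bar\sigma_i)=0$.

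Let $E$ consist of the subsets of $[j]$ of size at least two. For $e\in E$, let $U_e$ be the set of qubits that lie in $\supp(a_p)$ exactly for $p\in e$. Put
\[
\omega_e=\big(U_e,\,(a_p|_{U_e})_{p\in e}\big).
\]
Tuples $(a_1,\dots,a_j)$ with no singly covered qubit correspond bijectively to families $(\omega_e)_{e\in E}$ whose sets $U_e$ are pairwise disjoint. Only families with all $|U_e|\le k$ contribute. The trace equals $\prod_e\theta_e(\omega_e)$, where $\theta_e$ collects the factors from $U_e$. Since $\|\bar\sigma_i\|\le2$, we have $|\theta_e|\le2^{jk}$.

\emph{Removing the disjointness constraint.} Color each qubit independently with a uniformly random subset of $[j]$. Call a family compatible if, for each $e$, every qubit of $U_e$ has color $e$. A compatible family is disjoint. A disjoint family is compatible with probability $\prod_e2^{-j|U_e|}$. Therefore
\begin{equation}\label{eq:color}
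\tr\big(\rho\,X^1_{i_1}\cdots X^j_{i_j}\big)=\mathbb E\sum_{\text{compatible }(\omega_e)}\ \prod_p\hat X^p_{i_p}(a_p)\prod_e2^{j|U_e|}\theta_e(\omega_e).
\end{equation}

Fix the coloring. The variables $\omega_e$ now range independently, and $a_p$ is a function of $(\omega_e)_{e\ni p}$. A label $a_p$ of weight at most $k$ has at most $3^{jk}$ preimages under this function. Indeed, the coloring determines the sets $U_e$ with $e\ni p$, and only the letters of the other labels on $\supp(a_p)$ remain free. By \eqref{eq:l2}, $\hat X^p_i(a_p)$ has $\ell_2$ norm $O_k(1)$ as a function of $(\omega_e)_{e\ni p}$.

Absorb each weight $2^{j|U_e|}\theta_e(\omega_e)$, whose modulus is at most $4^{jk}$, into one vertex of $e$. If $\mu$ is present, treat it as the variable of an additional edge $\{p,q\}$. Lemma~\ref{lem:network} bounds the pairing of $T$ with the sum in \eqref{eq:color} by $O_k(1)\|T\|_\vee$. Averaging over colorings proves the lemma.
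\end{proof}

\subsection{The inequality and the derivative bound}

\begin{theorem}[Markov inequality]\label{thm:markov}
There is a constant $c_k$, depending only on $k$, such that every $k$-local Lindbladian $\cL$ and every operator $A$ of degree at most $w$ satisfy
\[
\|\cL^\dagger(A)\|_\pr\le c_k\,w^{2k}\,v(\cL)\,\|A\|_\pr.
\]
\end{theorem}
\begin{proof}
Fix $x$ with $|x|\le1$, and put $v=v(\cL)$ and $T^{(j)}=\nabla^jf_A(x)$. An entry of $T^{(j)}$ vanishes if two of its indices belong to the same qubit. Taylor's formula for $f_A$ is therefore the operator identity
\[
A=\sum_{j=0}^w\frac1{j!}\sum_{\mathbf i\in\cI^j}T^{(j)}_{\mathbf i}\,\bar\sigma_{i_1}\cdots\bar\sigma_{i_j}.
\]
Apply $\cG$ and take the expectation in $\rho_x$. The term $j=0$ vanishes. So does each term with $j>k$: a summand of \eqref{eq:lindblad} acts on at most $k$ qubits, so it leaves some $\bar\sigma_{i_p}$ as a tensor factor of mean zero.

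For $1\le j\le k$, expand $\cG(\bar\sigma_{i_1}\cdots\bar\sigma_{i_j})$ by \eqref{eq:leibniz}. All factors have degree at most $k$, and the unchanged factors have norm at most $2$. In the first sum, the changed factor is $\cG(\sigma_i)$, of norm at most $v$. In the second, the changed factors are $[K_\mu^\dagger,\sigma_i]=[\sigma_i,K_\mu]^\dagger$ and $[\sigma_{i'},K_\mu]$. By \eqref{eq:gamma} and \eqref{eq:gammabound}, they satisfy the two conditions of Lemma~\ref{lem:lowdeg} with $2v$ in place of $1$.

After rescaling, Lemma~\ref{lem:lowdeg} bounds each of these $j+\binom j2$ contributions by $O_k(v)\|T^{(j)}\|_\vee$. Lemma~\ref{lem:poly}(c) now gives
\[
|\tr(\rho_x\,\cG(A))|\le O_k(v)\sum_{j=1}^k(7w^2)^j\|A\|_\pr.
\]
Maximizing over $x$ proves the theorem.
\end{proof}

\begin{corollary}[Derivative bound]\label{cor:deriv}
There is a constant $C_k\ge1$ such that, for every $k$-local Lindbladian, all $(a,b)$ with $\wt(a,b)\le k$, all $r\ge1$ and all $t\ge0$,
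\[
|R^{(r)}_{ab}(t)|\le\|\cG^r(P_a)\|\le\big(C_k\,v(\cL)\big)^r(r!)^{2k}.
\]
\end{corollary}
\begin{proof}
The first inequality holds because $e^{t\cG}$ contracts the operator norm. The operator $\cG^{\ell-1}(P_a)$ has degree at most $k\ell$. Apply Theorem~\ref{thm:markov} $r$ times, and then apply Lemma~\ref{lem:poly}(b) once:
\[
\|\cG^r(P_a)\|\le6^{k(r+1)}\prod_{\ell=1}^rc_k(k\ell)^{2k}v(\cL).
\]
Thus $C_k=\max\{1,(6k)^{2k}c_k\}$ works.
\end{proof}

\section{Learning algorithm and analysis}

The algorithm estimates the local entries of $L$ to an accuracy $\eta\in(0,V]$ and converts them to coefficients. The conversion uses the inverse of \eqref{eq:localsum},
\begin{equation}\label{eq:mobius}
\chi_{bc}=\sum_{g:\ \supp(g)\cap\supp(b,c)=\varnothing}(-1)^{\wt(g)}\,\tilde\chi_{b\oplus g,\,c\oplus g}.
\end{equation}
To verify it, substitute \eqref{eq:localsum}. The entry $\chi_{b\oplus g',c\oplus g'}$ then has coefficient $\sum_{U\subseteq\supp(g')}(-1)^{|U|}$, which is zero unless $g'=0$.

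\begin{algorithm}[Learning from a speed bound]\label{alg}
\leavevmode
\begin{enumerate}
\item Set $q=\lceil\log_2(2C_kV/\eta)\rceil$ and $\tau=\big(2C_kV(q+1)^{2k-1}\big)^{-1}$.
\item At each node $t_1,\dots,t_q$, run $N=\Theta\big(q^4\tau^{-2}\eta^{-2}\log(qn/\delta)\big)$ experiments as in Fact~\ref{fact:source}(a). Let $\bar R_{ab}(t_j)$ be the empirical means.
\item For $\wt(a,b)\le k$, set $\hat L_{ab}=\ell_0\mathbf 1[a=b]+\sum_{j\ge1}\ell_j\bar R_{ab}(t_j)$.
\item Estimate the local sums $\tilde\chi_{bc}$ by Fact~\ref{fact:source}(c). Replace every estimate of modulus at most $\eta$ by zero.
\item Apply \eqref{eq:mobius}, and read off $\hat h$ and $\hat\gamma$ by Fact~\ref{fact:source}(c).
\end{enumerate}
\end{algorithm}

\subsection{Estimating the generator entries}

\begin{lemma}\label{lem:ptm}
Let $\cL$ be $k$-local with speed at most $V$. With probability at least $1-\delta$, Step~3 satisfies $|\hat L_{ab}-L_{ab}|\le\eta$ for all $\wt(a,b)\le k$. The experiment count and total evolution time are
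\[
O\Big(q^{4k+3}\frac{V^2}{\eta^2}\log\frac{qn}\delta\Big)\qquad\text{and}\qquad O\Big(q^{2k+4}\frac{V}{\eta^2}\log\frac{qn}\delta\Big),
\]
and every duration lies in $[\tau/q^2,\tau]$.
\end{lemma}
\begin{proof}
By Fact~\ref{fact:source}(b), Corollary~\ref{cor:deriv} and $(q+1)!\le(q+1)^q$, the interpolation bias is at most
\[
(C_kV)^{q+1}\big((q+1)!\big)^{2k-1}\tau^q\le C_kV\,2^{-q}\le\eta/2.
\]
There are $O(qn^k)$ empirical means. With a sufficiently large constant in $N$, Hoeffding's inequality and a union bound show that all have error at most $\eta\tau/(4q^2)$, except with probability $\delta$. Their contribution to the error of $\hat L_{ab}$ is then at most $\eta/2$.

The experiment count is $qN$, and the total time is at most $qN\tau$. The shortest duration is $t_1=\tau\sin^2(\pi/2q)\ge\tau/q^2$.
\end{proof}

\subsection{Coefficient recovery}

\begin{theorem}[Upper bound]\label{thm:learn}
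Algorithm~\ref{alg} with $\eta=\eps/(2^kd)$ solves Problem~\ref{prob}. It uses $\widetilde O(d^2V^2\eps^{-2}\log\frac n\delta)$ experiments, each of duration $\widetilde\Theta(1/V)$, and $O(n^k)$ arithmetic operations per experiment.

With $\eta=\eps$ and no bound on the noise degree, Steps~1--3 estimate all $L_{ab}$ with $\wt(a,b)\le k$ to error $\eps$, with probability at least $1-\delta$. If $\gamma$ is real, these estimates also determine every $h_a$ to error $\eps$.
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:ptm}. By Fact~\ref{fact:source}(c), each local sum has error at most $\eta$ before thresholding. Afterwards, a local sum equal to zero is estimated exactly, and every other one has error at most $2\eta$.

We count the nonzero terms in \eqref{eq:mobius}. By symmetry assume $b\ne0$, and fix a qubit $s\in\supp(b)$. Suppose $g\ne0$ and $\tilde\chi_{b\oplus g,c\oplus g}\ne0$. Then $g$ is a restriction of a label $g'$, disjoint from $\supp(b,c)$, such that $\chi_{b\oplus g',c\oplus g'}\ne0$. Both indices of this entry are nonzero, so it is an entry of $\gamma$. Positivity gives $b\oplus g'\in\cN$.

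The label $b\oplus g'$ touches $s$, so there are at most $d$ choices of $g'$. Each has weight at most $k-1$, and hence at most $2^{k-1}-1$ nonzero restrictions. Including $g=0$, at most $2^{k-1}d$ terms are nonzero. Each recovered $\chi_{bc}$ therefore has error at most $2^kd\eta=\eps$, and so do $h_a$ and $\gamma_{bc}$.

The experimental costs follow from Lemma~\ref{lem:ptm}. Each record updates $O(n^k)$ means. Each local sum occurs in at most $2^k$ instances of \eqref{eq:mobius}, so Steps~4 and~5 take $O(n^k)$ operations.

If $\gamma$ is real, it is symmetric. The terms with $g\ne0$ then cancel in $\tilde\chi_{a0}-\tilde\chi_{0a}$. Thus $h_a=\frac\iu2(\tilde\chi_{a0}-\tilde\chi_{0a})$, and the unthresholded local sums give error at most $\eta$.
\end{proof}

\section{Light cones and prediction under collective noise}

In this section $\cL$ is $k$-local with $d$-sparse drift. Write $\gamma=\gamma^R+\iu\gamma^I$, where $\gamma^R$ is real symmetric and $\gamma^I$ is real antisymmetric. Then
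\begin{equation}\label{eq:split}
\cG=\cG_0-\frac12\sum_{b,c\in\cN}\gamma^R_{bc}\,\ad_c\ad_b,
\end{equation}
where $\cG_0$ collects the terms from $H$ and $\iu\gamma^I$. These terms have norm at most $2$, and at most $2d$ of them touch any qubit. The operator $\ad_c\ad_b(\sigma_i)$ is nonzero for at most $d$ labels $b$, and for at most $kd$ labels $c$ given $b$. Hence $v(\cL)\le4d+2kd^2$.

\begin{definition}[Drift graph]
A \emph{drift graph} is a connected graph on $[n]$ in which the following sets are cliques: the support of each Hamiltonian term, of each $b\in\cN$, and of each pair with $\gamma^I_{bc}\ne0$. We write $\Delta$ for an upper bound on its degree, with $\Delta\ge2$.
\end{definition}

Adding a path to these cliques gives a drift graph with $\Delta=3dk+2$. Real correlations between distant noise operators require no edges. Constants below may depend on $k$, $d$ and $\Delta$.

\subsection{A Lieb--Robinson bound}

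Let $\partial_zA=A-\frac12\tr_z(A)\otimes I_z$. This measures the dependence of $A$ on qubit $z$, since $\|[A,B]\|\le2\|B\|\|\partial_zA\|$ for every $B$ supported on $z$.

Call a linear map $S$ a \emph{difference on $Y$} if it acts only on the qubits in $Y$ and $S(I)=0$. Examples are $\partial_z$, $\ad_b$ and the terms of $\cG_0$. Differences on disjoint sets commute. A difference on $Y$ annihilates operators that are trivial on $Y$, so tracing out the qubits of $Y$ one at a time gives
\begin{equation}\label{eq:diff}
\|S(A)\|\le\|S\|\sum_{y\in Y}\|\partial_yA\|.
\end{equation}

\begin{lemma}\label{lem:comm}
Let $S$ be a difference on $Y$ with $\|S\|\le1$. Then
\[
[S,\cG]=\sum_{c\in\cN:\ \supp(c)\cap Y\ne\varnothing}\mathcal K_cS_c+S',
\]
where $S_c$ and $S'$ are differences on the distance-two neighborhood of $Y$, with $\|S_c\|\le4$ and $\|S'\|=O(|Y|^2)$. The maps $\mathcal K_c=\sum_b\gamma_{bc}\ad_b$ satisfy $\mathcal K_c(B)^\dagger\mathcal K_c(B)\preceq\Gamma(B)$ for every operator $B$.
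\end{lemma}
\begin{proof}
Put $S_c=[\ad_c,S]$, which vanishes unless $c$ touches $Y$. We have
\[
[\ad_c\ad_b,S]=\ad_cS_b+\ad_bS_c-[\ad_b,S_c].
\]
Substitute this into \eqref{eq:split}, and use the symmetry of $\gamma^R=\gamma-\iu\gamma^I$. This gives the stated identity with
\[
S'=[S,\cG_0]-\iu\sum_{b,c}\gamma^I_{bc}\,\ad_bS_c-\frac12\sum_{b,c}\gamma^R_{bc}\,[\ad_b,S_c].
\]
Only terms of $\cG_0$ touching $Y$ contribute to the first expression. In the second, $\supp(b,c)$ is a clique meeting $Y$. In the third, $c$ touches $Y$ and $b$ touches $Y\cup\supp(c)$. There are $O(|Y|^2)$ nonzero terms, each of bounded norm and supported within distance two of $Y$.

Finally, $\mathcal K_c(B)=\sum_\mu\bar u_{c\mu}[K_\mu,B]$ and $\sum_\mu|u_{c\mu}|^2=\gamma_{cc}\le1$. Cauchy--Schwarz and \eqref{eq:gamma} give the last claim.
\end{proof}

\begin{theorem}[Linear light cone]\label{thm:lr}
Let $\cL$ be $k$-local with $d$-sparse drift, and fix a drift graph of degree at most $\Delta$. For every $\kappa>0$ there is a constant $\nu=\nu(k,d,\Delta,\kappa)$ such that every Hermitian $A$ supported on a nonempty set $X$ satisfies
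\[
\|\partial_z\,e^{t\cG}(A)\|\le4\|A\|\,e^{\nu t-\kappa\dist(z,X)}\qquad\text{for all }z\text{ and all }t\ge0.
\]
\end{theorem}
\begin{proof}
Define $\mathcal M(A)=\max_ze^{\kappa\dist(z,X)}\|\partial_zA\|$, and write $A_s=e^{s\cG}(A)$. We will find $t_*\in(0,1]$, depending only on $k,d,\Delta,\kappa$, such that every Hermitian $A$, whatever its support, satisfies
\begin{equation}\label{eq:double}
M:=\max_{0\le s\le t_*}\mathcal M(A_s)\le2\mathcal M(A).
\end{equation}
If $A$ is supported on $X$, then $\mathcal M(A)\le2\|A\|$. Iterating \eqref{eq:double} thus proves the theorem with $\nu=(\ln2)/t_*$. We may assume $M>0$. The constants $C$ and $C_1$ below do not depend on $t_*$ or $n$.

\emph{Two families of quantities.} Fix $z$ and put $\theta=Me^{-\kappa\dist(z,X)}$. Let $Y_m$ be the ball of radius $2m$ around $z$, and let $\mathfrak S_m$ be the set of differences on $Y_m$ with norm at most $1$. For a state $\rho$, write $\rho_s=e^{s\cL}(\rho)$. Define
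\[
\alpha_m=\sup\|S(A_t)\|,\qquad\beta_m^2=\sup\int_0^t\tr\big(\rho_{t-s}\,\Gamma(S(A_s))\big)\,ds,
\]
with suprema over $S\in\mathfrak S_m$, $t\le t_*$ and states $\rho$. By \eqref{eq:diff},
\begin{equation}\label{eq:alpha}
\alpha_m\le|Y_m|\,e^{2\kappa m}\theta\le C^{m+1}\theta.
\end{equation}

For $S\in\mathfrak S_m$, the operator $B_s=S(A_s)$ obeys $\dot B_s=\cG(B_s)+F_s$, where $F_s=[S,\cG](A_s)$. Write $\|F\|_\rho=\tr(\rho F^\dagger F)^{1/2}$. Lemma~\ref{lem:comm} and Cauchy--Schwarz in time give, for $t\le t_*$,
\begin{equation}\label{eq:force}
\int_0^t\|F_s\|_{\rho_{t-s}}\,ds\le C^{m+1}\sqrt{t_*}\,(\alpha_{m+1}+\beta_{m+1}).
\end{equation}

\emph{The energy estimate.} By \eqref{eq:gamma},
\[
\frac d{ds}\tr(\rho_{t-s}B_s^\dagger B_s)=-\tr\big(\rho_{t-s}\Gamma(B_s)\big)+2\operatorname{Re}\tr(\rho_{t-s}B_s^\dagger F_s).
\]
Integrate over $[0,t]$, and use $|\tr(\rho B^\dagger F)|\le\|B\|\|F\|_\rho$, \eqref{eq:force} and $t_*\le1$. We obtain
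\[
\beta_m^2\le\alpha_m^2+2C^{m+1}\alpha_m(\alpha_{m+1}+\beta_{m+1}).
\]
Set $x_m=1+(\alpha_m+\beta_m)/\theta$. Together with \eqref{eq:alpha}, this gives $x_m^2\le C_1^{m+1}x_{m+1}$ for a constant $C_1\ge1$. Hence, for every $r$,
\[
x_1\le C_1^{\sum_{m=1}^r(m+1)2^{-m}}\,x_{r+1}^{2^{-r}}\le C_1^3\,x_{r+1}^{2^{-r}}.
\]
The system is finite, so each $x_m$ is finite and the sequence is eventually constant. Letting $r\to\infty$ gives $x_1\le C_1^3$.

\emph{Closing the bound.} Take $S=\partial_z/2\in\mathfrak S_0$. Then $B_t$ is Hermitian, and
\[
\tr(\rho B_t)=\tr(\rho_tB_0)+\int_0^t\tr(\rho_{t-s}F_s)\,ds.
\]
Maximize the absolute value over $\rho$ and use \eqref{eq:force} with $m=0$. This gives $\|\partial_zA_t\|\le\|\partial_zA\|+2CC_1^3\sqrt{t_*}\,\theta$. Therefore $M\le\mathcal M(A)+2CC_1^3\sqrt{t_*}\,M$. Choosing $t_*$ with $2CC_1^3\sqrt{t_*}\le\frac12$ proves \eqref{eq:double}.
\end{proof}

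\subsection{Learning a predictive model}

\begin{theorem}[Prediction]\label{thm:predict}
Fix $k$ and $d$, and let $\eps,\delta\in(0,\frac12]$. Given access to a $k$-local Lindbladian with $d$-sparse drift, one can use $\widetilde O(\eps^{-2}\log\frac n\delta)$ experiments and polynomial classical time to output a Lindbladian $\hat\cL$ with the following property. With probability at least $1-\delta$, for all $X$, all Hermitian $A$ supported on $X$, and all $t\ge0$,
\[
\big\|e^{t\cL^\dagger}(A)-e^{t\hat\cL^\dagger}(A)\big\|\le\eps\,|X|^2e^{\nu t}\|A\|,
\]
where $\nu$ depends only on $k$ and $d$. If some drift graph has balls of size $O((1+r)^D)$ at radius $r$, then $e^{\nu t}$ can be replaced by $O((1+t)^{2D+1})$. The algorithm does not need to know a drift graph.
\end{theorem}
\begin{proof}
\emph{Construction.} Apply Theorem~\ref{thm:learn} with $V=4d+2kd^2$ and accuracy $\xi=\eps/C$, for a large constant $C$. Take the real part of $\hat h$ and the Hermitian part of $\hat\gamma$. Then set to zero each of the numbers $\hat h_a,\hat\gamma^R_{bc},\hat\gamma^I_{bc}$ whose modulus is at most $\xi$. On the success event, each now has error at most $2\xi$ and vanishes whenever the true value does.

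Let $\hat\cN\subseteq\cN$ index the nonzero rows of $\hat\gamma$. Find a real symmetric matrix $Q$ on $\hat\cN$ such that
\[
Q+\iu\hat\gamma^I\succeq0,\qquad\max_{b,c\in\hat\cN}|Q_{bc}-\hat\gamma^R_{bc}|\le(2d+4)\xi.
\]
The matrix $\hat\gamma^I-\gamma^I$ has at most $d$ nonzero entries in each row and column, so its norm is at most $2d\xi$. Hence $Q=\gamma^R|_{\hat\cN}+(2d+1)\xi I$ satisfies both constraints with slack $\xi$. This semidefinite program can therefore be solved in polynomial time. Let $\hat\cL$ have coefficients $\hat h$ and $Q+\iu\hat\gamma^I$, and put $\hat\cG=\hat\cL^\dagger$.

\emph{Error of the generator.} All coefficient errors are $O(\xi)$. The errors in $h$ and $\gamma^I$ lie in their true supports, and those in $\gamma^R$ lie in $\cN\times\cN$. By \eqref{eq:split} and \eqref{eq:diff}, every operator $B$ satisfies
\[
\|(\cG-\hat\cG)(B)\|\le O(\xi)\Big(\sum_z\|\partial_zB\|+\sum_{b,c\in\cN}\|\ad_c\ad_bB\|\Big).
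\]
For each $b$, only $O(1)$ labels $c$ overlap it, and each contributes at most $2\|\ad_bB\|$. If $b$ and $c$ are disjoint, the two maps commute, so
\[
\|\ad_c\ad_bB\|\le2\min\{\|\ad_bB\|,\|\ad_cB\|\}\le2\sqrt{\|\ad_bB\|\,\|\ad_cB\|}.
\]
Applying \eqref{eq:diff} again gives
\begin{equation}\label{eq:generr}
\|(\cG-\hat\cG)(B)\|\le O(\xi)\Big(\sum_z\|\partial_zB\|^{1/2}\Big)^2.
\end{equation}

\emph{Error of the dynamics.} Normalize $\|A\|=1$, and apply Theorem~\ref{thm:lr} with $e^{\kappa/2}=2\Delta$. Since also $\|\partial_zA_s\|\le2$,
\[
\sum_z\|\partial_zA_s\|^{1/2}\le2\sum_z\min\big\{1,e^{(\nu s-\kappa\dist(z,X))/2}\big\}.
\]
At most $|X|\Delta^r$ qubits lie at distance $r$ from $X$, so this is $O(|X|e^{\nu s/2})$. Under polynomial growth it is $O(|X|(1+s)^D)$. Insert these bounds and \eqref{eq:generr} into
\[
e^{t\cG}(A)-e^{t\hat\cG}(A)=\int_0^te^{(t-s)\hat\cG}(\cG-\hat\cG)(A_s)\,ds.
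\]
The map $e^{(t-s)\hat\cG}$ is a contraction because $\hat\cL$ is a Lindbladian. Integrating proves both bounds, where the first uses the drift graph with $\Delta=3dk+2$.
\end{proof}

\section{Lower bounds}

Our resource bounds inherit their optimality from earlier work. For $\eps\le V/16$, the single-qubit dephasing instances of~\cite[Section~4]{ACG} have speed at most $V$ and noise degree $1$. They force $\Omega(V^2/\eps^2)$ experiments and $\Omega(V/\eps^2)$ total time.

Lewis, Tang and Wright~\cite[Theorem~6.1]{LTW} prove a total-time bound $\Omega(gd^2/(\eps^2\log d))$ for $2$-local instances with at most $d$ terms per qubit and absolute coefficient sum at most $g$ per qubit. It holds for $\eps\le g/512$, large $d$, and $n$ sufficiently large in terms of $d$. These instances have speed at most $2g$ and noise degree at most $d$, so the bound applies to Problem~\ref{prob}.

We now prove Theorem~\ref{thm:lower}. Suppose that $\|e^{t\cL_1}-e^{t\cL_0}\|_\diamond\le\xi$ for every $t$. Replace the channel uses one at a time in a protocol with $N$ experiments. Its output distribution changes by at most $N\xi/2$ in total variation, even with ancillas, quantum memory and adaptively chosen times. Distinguishing the generators with probability $2/3$ therefore needs $N=\Omega(1/\xi)$.

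Both constructions have a probe qubit $0$ and $m=n-1$ other qubits. We write $\cD[K](\rho)=K\rho K^\dagger-\frac12\{K^\dagger K,\rho\}$, $\sigma^-=|0\rangle\langle1|$ and $\sigma^+=|1\rangle\langle0|$.

\subsection{A common quantum bath}

Let $W=\sum_{j=1}^mZ_j$. For $h\in\{0,1\}$, define
\[
\cL_h=-\iu h[Z_0,\cdot\,]+\cD[Z_0+\iu W]+\sum_{j=1}^m\big(\cD[\sigma_j^+]+\cD[\sigma_j^-]\big).
\]
These generators are $2$-local, with noise degree $3$ and coefficients of modulus at most $1$. Replacing $Z_0+\iu W$ by $Z_0+W$ would preserve the modulus of every coefficient and make $\gamma$ real.

\begin{theorem}\label{thm:bath}
Estimating the Hamiltonian coefficient of $Z_0$ to error $1/3$, with probability at least $2/3$ on both generators, requires $\Omega(n^{1/3})$ experiments.
\end{theorem}
\begin{proof}
Both generators preserve the four blocks $|a\rangle\langle a'|\otimes\varrho$ of the probe, and they agree on the diagonal blocks. On the block $|0\rangle\langle1|$, the generator is
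\[
-2-2\iu h+\cD[W]+\sum_{j=1}^m\mathcal F_j,\qquad\mathcal F=-\iu\{Z,\cdot\,\}+\Phi-\mathrm{id},
\]
where $\Phi(\varrho)=\sigma^+\varrho\sigma^-+\sigma^-\varrho\sigma^+$ is a channel. Each $\mathcal F_j$ commutes with $[W,\cdot\,]$, and hence with $\cD[W]=-\frac12[W,[W,\cdot\,]]$. The other off-diagonal block is obtained by taking adjoints. Since $e^{t\cD[W]}$ is a channel and $|e^{-2\iu t}-1|\le2t$,
\begin{equation}\label{eq:bath}
\|e^{t\cL_1}-e^{t\cL_0}\|_\diamond\le4t\,e^{-2t}\,\|e^{t\mathcal F}\|_\diamond^m.
\end{equation}

Expand $e^te^{t\mathcal F}$ as a Dyson series in $\Phi$. The free evolution $U_s(\varrho)=e^{-\iu sZ}\varrho\,e^{-\iu sZ}$ has diamond norm $1$, so the term of order $\ell$ has norm at most $t^\ell/\ell!$. Evaluating the first-order term on matrix units gives
\[
\int_0^tU_{t-s}\Phi U_s\,ds=\tfrac12\sin(2t)\,\Phi.
\]
Consequently $\|e^{t\mathcal F}\|_\diamond\le1-e^{-t}\big(t-\frac12|\sin2t|\big)\le1$. For $t\le1$ this is at most $e^{-ct^3}$, with an absolute constant $c>0$. For $t\ge1$ the semigroup property gives the bound $e^{-c}$. The right side of \eqref{eq:bath} is therefore $O(m^{-1/3})$ uniformly in $t$.
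\end{proof}

\subsection{Bounded speed without locality}

Let $m\ge16$, and let $\Pi$ project qubits $1,\dots,m$ onto Hamming weights within $\sqrt m$ of $m/2$. For $h\in\{0,1\}$, define
\[
\cL_h=-\iu h[Z_0\otimes\Pi,\cdot\,]+\sum_{j=1}^m\cD[\sigma_j^-].
\]
The Hamiltonian and the damping each contribute at most $2$ to the speed. The noise degree is $2$.

\begin{theorem}\label{thm:nonlocal}
Estimating the Hamiltonian coefficient of $Z_0$ to error $1/3$, with probability at least $2/3$ on both generators, requires $\Omega(n^{1/4})$ experiments.
\end{theorem}
\begin{proof}
The coefficient is $h\,2^{-m}\tr\Pi$. By Chebyshev's inequality it is at least $3/4$ when $h=1$, so a successful learner distinguishes the two generators.

Take any input state $\rho$, possibly entangled with an ancilla. Put $\rho_s=e^{s\cL_0}(\rho)$ and $p(s)=\tr(\Pi\rho_s)$. Duhamel's formula and $\|\Pi\rho_s\|_1\le\sqrt{p(s)}$ give
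\[
\|(e^{t\cL_1}-e^{t\cL_0})(\rho)\|_1\le2\int_0^\infty\sqrt{p(s)}\,ds.
\]

Under $\cL_0$, the distribution of the Hamming weight follows a death chain that moves from $\ell$ to $\ell-1$ at rate $\ell$. Its expected time at level $\ell\ge1$ is at most $1/\ell$. The window contains $O(\sqrt m)$ levels, all at least $m/4$. Thus $\int_0^\infty p=O(m^{-1/2})$, and Cauchy--Schwarz gives $\int_0^4\sqrt p=O(m^{-1/4})$.

To be in the window at time $s$, at least $m/4$ excitations must survive. For $s\ge4$, a union bound gives $p(s)\le2^me^{-sm/4}\le e^{-sm/16}$. Hence $\int_4^\infty\sqrt p=O(1/m)$. The diamond distance is therefore $O(m^{-1/4})$ for every $t$.
\end{proof}

\end{document}
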